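# Large Step Sizes Remove the Spurious Optima of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of a mixture of three or more Gaussians can have spurious local maxima at any separation, and gradient EM with a small step size is known to get trapped in them. We show that this depends on the step size. For $k$ equally weighted, well-separated components, there is an explicit interval of step sizes for which the true parameters are the only stable equilibria of the algorithm. Almost surely, a randomly initialized run then converges to the true parameters or does not converge. Below this interval spurious optima can be stable at every separation, and above it no equilibrium is stable. We also determine the separation that is needed, including its leading constant: it is $(1+o(1))\,k/\sqrt{2\log k}$. The guarantee extends to samples of polynomial size, where the only stable equilibria are the maximum likelihood estimates.

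## 1 Introduction

Let $X=\theta_I+Z$, where $I$ is uniform on $[k]$, $Z\sim\mathcal N(0,I_d)$ is independent of $I$, and the means $\theta_1,\dots,\theta_k$ have *separation* $\Delta=\min_{i\ne l}\|\theta_i-\theta_l\|$. Write $\mathbb E_i$ for expectation given $I=i$. The means are estimated with *centers* $\mu=(\mu_1,\dots,\mu_k)$ by minimizing

$$L(\mu)=-\sum_{i=1}^k\mathbb E_i\log\sum_{j=1}^k e^{-\|X-\mu_j\|^2/2}.$$

Up to an additive constant, this is $k$ times the negative log-likelihood. Its global minima are the relabelings of $\theta$. Gradient descent on $L$, known as gradient EM, is the system

$$\mu[t+1]=\mu[t]-\delta\nabla L(\mu[t]).\tag{1}$$

Srebro (2007) asked whether every local minimum of $L$ is global. Jin et al. (2016) showed that this fails for $k\ge3$. They also constructed mixtures on which (1), started at random data points, succeeds with probability $e^{-\Omega(k)}$. In our normalization, their result covers $\delta<1/k$. It leaves the algorithmic form of the question open: **is there a step size for which the global optima are the only points that gradient EM can converge to?**

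We answer this with an idea from the study of deep linear networks by Nar & Sastry (2018). A step size destabilizes every optimum whose curvature is too large, and the curvature can be bounded from below by a property of the fitted model. Call a critical point of $L$ an *equilibrium*. Call it *stable* if the linearization of (1) has no eigenvalue outside $[-1,1]$, that is, if

$$0\preceq\nabla^2L(\mu)\preceq(2/\delta)I .$$

For mixtures, the relevant property is the *load* $n_j$ of a center, which counts how many components it explains:

$$w_j(x)=\frac{e^{-\|x-\mu_j\|^2/2}}{\sum_l e^{-\|x-\mu_l\|^2/2}},\qquad n_j=\sum_i\mathbb E_i\,w_j(X).$$

The loads sum to $k$, and each equals 1 at $\mu=\theta$. Two informal examples show their role. The spurious minima in both are constructed rigorously in Theorem 3.

**Example 1. One center for two components:** Take two components at a large distance $\Delta$ and a third much farther away. There is a local minimum with one center midway between the first two components and two centers on the third. The first center has load about 2, so each iteration multiplies its displacement by about $1-2\delta$. At the true parameters the multiplier is about $1-\delta$. For $1<\delta<2$, the spurious minimum repels and the true one attracts.

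**Example 2. A component with no center:** Put one component at the origin and $k-2$ components at $\Delta e_1,\dots,\Delta e_{k-2}$. Give each of the latter its own center, and spend the last two centers on a distant component. The component at the origin is shared evenly, so the largest load is only about $1+1/k$. If a center moves toward the origin by $x$, its share grows by about $x\sqrt{2\log k}/k$, and the pull on it grows by $\Delta$ times that amount. The configuration is therefore a local minimum when $\Delta\sqrt{2\log k}<k$, and it is almost as flat as the global one.

The examples suggest that:

1. a large step size destabilizes optima in which a center is overloaded,
2. a large separation destabilizes optima in which a component is shared among distant centers.

We prove that these two mechanisms eliminate every spurious optimum, and that Example 2 is asymptotically the worst case.

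### 1.1 Our contributions

1. We show that the true parameters are stable for every step size at which any equilibrium is stable. This needs no separation.
2. For $1<\delta<2$ and $\Delta\ge(1+o(1))k/\sqrt{2\log k}$, we prove that they are the only stable equilibria. There is no condition on the diameter or the linear independence of the means.
3. We prove that neither end of the interval can be moved and that the separation cannot be lowered by any constant factor.
4. We extend the guarantee to samples of polynomial size.

### 1.2 Related work

The selection of optima by the step size was studied for neural networks by Nar & Sastry (2018), Wu et al. (2018) and Mulayoff et al. (2021). That gradient descent almost surely avoids unstable equilibria is a standard consequence of stable manifold theory (Lee et al., 2016). We include a short proof because our step sizes are too large for the iteration to be invertible.

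EM converges globally for two equally weighted components (Xu et al., 2016; Daskalakis et al., 2017). For more components, the guarantees for $L$ require a good initialization (Yan et al., 2017; Kwon & Caramanis, 2020; Segol & Nadler, 2021). Other work avoids bad optima by changing the problem. Zhou et al. (2025) fit extra components, a recent preprint frees the weights in one dimension (arXiv:2612.34252), and Mena (2026) excludes certain bad configurations by using a transport loss.

The closest work is that of Chen et al. (2024). Under a separation condition, they show that local minima consist of groups in which one center fits several components or several centers fit one component. We borrow two of their ideas: Stein's identity confines the centers to the span of the means, and second-order optimality limits the mass near the boundaries between centers.

Our results differ from the earlier ones in three ways:

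1. Unlike Jin et al. (2016), we cover every step size apart from the endpoints $\delta=1,2$.
2. We keep the cost function and the number of parameters unchanged.
3. Unlike Chen et al. (2024), we determine which local minima are stable, and our separation condition is sharp. The minimum in Example 2 contains a component that belongs to neither type of group.

## 2 The true parameters allow the largest step size

Throughout, we assume $d\ge k\ge2$. This can always be arranged by appending independent standard normal coordinates to the data. A *random initialization* is one with a Lebesgue density.

**Theorem 1.** *Every equilibrium satisfies*

$$\max\Big\{\frac1k\sum_jn_j^2,\ \max_j\sum_i\mathbb E_iw_j^2\Big\}\le\lambda_{\max}(\nabla^2L)\le\max_jn_j .$$

*In particular, $\lambda_{\max}(\nabla^2L)\ge1$, with equality if and only if all loads equal 1.*

The lower bound comes from moving the centers orthogonally to the affine hull of the means.

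**Corollary 1.** *The true parameters are stable for $\delta\le2$, and no equilibrium is stable for $\delta>2$. If $\delta\neq1$ and the initialization is random, then almost surely (1) converges to a stable equilibrium or does not converge.*

**Remark 1.** The standard EM algorithm divides the gradient of center $j$ by $n_j$. At every local minimum, $0\preceq\nabla^2L\preceq\operatorname{diag}(n_jI_d)$ by (3) below. Hence all local minima are linearly stable for EM, even if its step is lengthened by a factor of up to 2. The selection studied here requires a common step size for all centers.

## 3 Step sizes between 1 and 2 leave only the global optima

**Theorem 2.** *For every $\delta\in(1,2)$ and $\varepsilon\in(0,1]$, there is a constant $\Delta_0(\delta,\varepsilon)$ such that the following holds. If*

$$\Delta\ge\Delta_0\qquad\text{and}\qquad\Delta\sqrt{2\log\Delta}\ge(1+\varepsilon)k,\tag{2}$$

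*then the stable equilibria of (1) are exactly the relabelings of $\theta$, and each attracts a neighborhood at a linear rate. From a random initialization, almost surely (1) converges to a relabeling of $\theta$ or does not converge.*

**Remark 2.** The theorem identifies the possible limits. It does not exclude oscillation or divergence. However, failure can now be recognized from the motion of the iterates, and this suffices for convergence under a restart rule that never evaluates the likelihood.

**Corollary 2.** *Under the assumptions of Theorem 2, initialize the centers with independent draws from the mixture. After each iteration, initialize them again with probability $\min\{\frac12,\|\mu[t+1]-\mu[t]\|\}$. Almost surely, there are finitely many restarts and the iterates converge to a relabeling of $\theta$.*

## 4 The step sizes and the separation are sharp

**Theorem 3.** *Assume one of the following:*

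*(a) $\delta<1$, $k\ge3$, and $\Delta>0$ is arbitrary;*

*(b) $\delta<2$, $\varepsilon\in(0,1)$, $k\ge k_0(\delta,\varepsilon)$, and $\Delta=(1-\varepsilon)k/\sqrt{2\log k}$.*

*Then for every $d\ge k$ there is a mixture with separation $\Delta$ for which $L$ has a stable local minimum that is not global. Moreover, from a nonempty open set of initializations, (1) stays forever in a closed ball that contains no global minimum.*

Let $\Delta^*(k,\delta)$ be the supremum of the separations of mixtures that have a stable equilibrium other than a global minimum. Theorems 2 and 3 determine it.

**Corollary 3.** *If $\delta<1$ and $k\ge3$, then $\Delta^*(k,\delta)=\infty$. If $1<\delta<2$, then $\Delta^*(k,\delta)$ is finite for every $k$, and*

$$\Delta^*(k,\delta)=(1+o(1))\frac{k}{\sqrt{2\log k}}\qquad\text{as }k\to\infty .$$

## 5 Effect of the step size with finitely many samples

Given independent samples $X_1,\dots,X_N$, let

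$$\hat L(\mu)=-\frac kN\sum_{s=1}^N\log\sum_je^{-\|X_s-\mu_j\|^2/2},\qquad R=\max_{i,l}\|\theta_i-\theta_l\| .$$

**Theorem 4.** *Let $\delta\in(1,2)$ and $p\in(0,1)$, and assume (2), with a possibly larger $\Delta_0(\delta,\varepsilon)$. There is an absolute constant $C$ such that, if $N\ge(dR\log(e/p))^C$, the following holds with probability at least $1-p$. The global minimum of $\hat L$ is unique up to relabeling, and its relabelings are exactly the stable equilibria of gradient descent on $\hat L$ with step size $\delta$. From a random initialization, the algorithm almost surely converges to one of them or does not converge.*

## 6 Discussion

The likelihood of a separated mixture has bad local maxima, but for a suitable step size gradient EM almost surely converges to none of them. In terms of the usual log-likelihood, these step sizes lie between $k$ and $2k$. They can be chosen without knowing the means.

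We have not proved that a single run converges, and Corollary 2 gives no bound on the running time. We also assumed equal weights and a known common covariance. The behavior of the nonconvergent runs, and whether a step size schedule can steer them to the optimum in polynomial time, remain open.

# Appendix

We use the notation

$$M_{ij}=\mathbb E_iw_j,\qquad c_{ij}=\mathbb E_iw_j(1-w_j),\qquad\rho_{ij}=\|\theta_i-\mu_j\|,\qquad\rho_i=\min_j\rho_{ij}.$$

For $y\in\mathbb R^k$, let $\operatorname{Var}_w(y)=\sum_{j<l}w_jw_l(y_j-y_l)^2$ be its variance under the weights $w(X)$. Differentiation gives

$$\nabla_{\mu_j}L=\sum_i\mathbb E_iw_j(\mu_j-X),\qquad\nabla^2L[v,v]=\sum_jn_j\|v_j\|^2-\sum_i\mathbb E_i\operatorname{Var}_w\big((\langle X-\mu_j,v_j\rangle)_j\big).\tag{3}$$

Also $\nabla_xw_j=w_j\sum_lw_l(\mu_j-\mu_l)$. The letter $C$ denotes absolute constants that may change from line to line.

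## A Proof of Theorem 1 and Corollary 1

**Lemma 1.** *Let $f$ be smooth, let $g=\mathrm{id}-\delta\nabla f$, and suppose that $\det Dg\ne0$ almost everywhere. Then the points whose orbits converge to an equilibrium that is not stable form a null set.*

*Proof.* Let $x^*$ be such an equilibrium. Split vectors orthogonally as $z=z_u+z_s$, according to the eigenvalues of the symmetric matrix $Dg(x^*)$ of modulus greater than 1 and at most 1. Let $\lambda>1$ be the smallest modulus in the first group, and take $0<\kappa<(\lambda-1)/4$. On a small closed ball around $x^*$, the map $g-Dg(x^*)$ is $\kappa$-Lipschitz.

Suppose that two points of the ball differ by $z$, with $\|z_u\|\ge\|z_s\|$. Their images differ by $z'$, with

$$\|z'_u\|\ge(\lambda-2\kappa)\|z_u\|\ge(1+2\kappa)\|z_u\|\ge\|z_s'\|.$$

Thus a nonzero difference of this kind grows geometrically while both orbits remain in the ball. The closed set of points that never leave the ball therefore meets each translate of the unstable subspace at most once. By Fubini's theorem it is null.

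The interiors of countably many such balls cover the equilibria that are not stable. Since $g$ is a local diffeomorphism outside a closed null set, preimages of null sets are null. Taking all iterated preimages proves the lemma. $\square$

**Proof of Theorem 1.** The upper bound follows from (3) and holds at every $\mu$. Translate so that $\theta_1=0$. Since $d\ge k$, some unit vector $u$ is orthogonal to all the means. Put $\xi=\langle Z,u\rangle$, $y_j=\langle\mu_j,u\rangle$ and $\bar y=\sum_jw_jy_j$.

Gaussian integration by parts gives $\mathbb Ew_j\xi=\mathbb Ew_j(y_j-\bar y)$. Hence, at every $\mu$,

$$k\,\mathbb E\bar y^2=\sum_jy_j\langle\nabla_{\mu_j}L,u\rangle,\qquad\sum_jn_jy_j^2=k\,\mathbb E\bar y^2+k\,\mathbb E\xi\bar y.\tag{4}$$

At an equilibrium, the first identity gives $\bar y\equiv0$, and the second then gives $y=0$. So $w(X)$ is independent of $\xi$. For $v_j=t_ju$, formula (3) becomes

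$$\nabla^2L[v,v]=\sum_jn_jt_j^2-k\,\mathbb E\operatorname{Var}_w(t)=t^\top At,\qquad A=k\,\mathbb E[ww^\top].$$

The matrix $A$ is positive semidefinite, with $A_{jj}=\sum_i\mathbb E_iw_j^2$, $(A\mathbf 1)_j=n_j$ and $\mathbf 1^\top A\mathbf 1=k$. Its largest eigenvalue is at least $A_{jj}$ and at least $\|A\mathbf 1\|^2/(\mathbf 1^\top A\mathbf 1)$. The last assertion follows from $\sum_jn_j=k$. $\blacksquare$

**Proof of Corollary 1.** The first assertion follows from Theorem 1, because $\theta$ is a global minimum with unit loads. It remains to verify the hypothesis of Lemma 1.

The affinely independent configurations $\mu$ form a connected open set $\Omega$ of full measure, because $d\ge k$. Write

$$L(\mu)=\tfrac k2\,\mathbb E\|X-\mu_1\|^2-\sum_i\mathbb E_i\log\Big(1+\sum_{j\ge2}e^{Y_j}\Big),\qquad Y_j=\log\frac{w_j}{w_1}.$$

Given $I=i$ and $\mu\in\Omega$, the vector $Y$ is a nondegenerate Gaussian whose mean and covariance are polynomials in $\mu$. The Gaussian integral of a function of linear growth is analytic in these parameters. So $L$ is analytic on $\Omega$.

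If all centers equal a point $a$, then (3) reads

$$\nabla^2L[v,v]=\sum_j\|v_j\|^2-\sum_j(v_j-\bar v)^\top\Sigma(v_j-\bar v),$$

where $\bar v=\frac1k\sum_jv_j$ and $\Sigma=\mathbb E(X-a)(X-a)^\top\succeq I$. Each eigenvalue equals 1 or is nonpositive. For $\delta\ne1$, the determinant of $I-\delta\nabla^2L$ is therefore nonzero there, and at nearby points of $\Omega$. By analyticity it is nonzero almost everywhere. $\blacksquare$

## B Proof of Theorem 2 and Corollary 2

Put $\beta=\sqrt{2\log\Delta}$, so that (2) gives $(1+\varepsilon)k\le\beta\Delta$. In this section $\Delta$ is large, and $o(1)$ refers to $\Delta\to\infty$, uniformly in $k,d,\theta$ and $\mu$. A pair $(i,j)$ is *far* if $\rho_{ij}\ge\Delta^{0.9}$, and *near* otherwise. Each center is near at most one component.

We use two classical facts about the standard Gaussian measure $\gamma$. The first is $\mathbb E|f-\mathbb Ef|\le\sqrt{\pi/2}\,\mathbb E\|\nabla f\|$ for smooth $f$ (Pisier, 1986). For $0\le f\le1$ it implies

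$$\mathbb Ef\,(1-\mathbb Ef)=\mathbb E[f(1-f)]+\operatorname{Var}f\le\mathbb E[f(1-f)]+2\,\mathbb E\|\nabla f\|.\tag{5}$$

The second is the inequality of Ehrhard (1983). If $A,B$ are convex sets of positive measure, $t\in[0,1]$, and $\Phi$ is the normal distribution function, then

$$\Phi^{-1}\big(\gamma(tA+(1-t)B)\big)\ge t\,\Phi^{-1}(\gamma(A))+(1-t)\,\Phi^{-1}(\gamma(B)).$$

**Lemma 2.**

*(a) If $\rho_{ij}\ge5\rho_i$, then $M_{ij}\le e^{-\rho_{ij}^2/20}$.*

*(b) If $M_{ij}\ge\Delta^{-10}$, then $\rho_{ij}^2-\rho_{il}^2\le8\beta\|\mu_j-\mu_l\|+16\beta^2$ for all $l$, and $\rho_{ij}\le\rho_i+12\beta$.*

*(c) If $(i,j)$ is far, then $\min\{M_{ij},1-M_{ij}\}\le C\rho_{ij}c_{ij}+e^{-\rho_{ij}}$.*

*Proof.* Given $I=i$,

$$w_j\le\min\{1,w_j/w_l\},\qquad\log(w_j/w_l)=\langle Z,\mu_j-\mu_l\rangle-\tfrac12(\rho_{ij}^2-\rho_{il}^2).$$

(a) Choose $l$ with $\rho_{il}=\rho_i$. Then

$$M_{ij}\le\mathbb E_i\sqrt{w_j/w_l}=\exp\big(\tfrac18\|\mu_j-\mu_l\|^2-\tfrac14(\rho_{ij}^2-\rho_{il}^2)\big)\le e^{-0.06\rho_{ij}^2}.\tag{6}$$

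(b) The event $\langle Z,\mu_j-\mu_l\rangle>4\beta\|\mu_j-\mu_l\|$ has probability at most $\Delta^{-16}$. If the first claim failed, then $w_j\le\Delta^{-16}$ outside this event, so $M_{ij}\le2\Delta^{-16}$. The second claim follows from the first and $\|\mu_j-\mu_l\|\le\rho_{ij}+\rho_{il}$.

(c) We have $\mathbb E_i\|\nabla w_j\|\le\sum_{l\ne j}\|\mu_j-\mu_l\|\,\mathbb E_iw_jw_l$. The terms with $\rho_{il}\le5\rho_{ij}$ contribute at most $6\rho_{ij}c_{ij}$. By (a), the others contribute at most $6k\rho_{ij}e^{-\rho_{ij}^2}\le\frac14e^{-\rho_{ij}}$. Apply (5) to $w_j$. $\square$

The next lemma supplies the sharp constant.

**Lemma 3.** *If $\rho_i\ge\Delta/2$ and $M_{ij}\le\beta/\Delta$ for all $j$, then $\sum_j\rho_{ij}c_{ij}\ge(1-o(1))\beta$.*

*Proof.* Translate so that $\theta_i=0$, and work given $I=i$. Let

$$V=\log\sum_je^{\langle Z,\mu_j\rangle-\rho_{ij}^2/2},\qquad\text{so that}\qquad\log w_j=\langle Z,\mu_j\rangle-\tfrac12\rho_{ij}^2-V.$$

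Choose $a$ with $\mathbb P(V<a)\le1/\beta\le\mathbb P(V\le a)$, and set

$$G=\{j:\ \tfrac12\rho_{ij}^2+a\le(\beta+2)\rho_{ij}\}.$$

With probability at least $1-1/\beta-ke^{-(\beta+1)^2/2}=1-o(1)$, we have $V\ge a$ and $\langle Z,\mu_j\rangle\le(\beta+1)\rho_{ij}$ for all $j$. On this event, $w_j\le e^{-\rho_{ij}}$ for $j\notin G$. Thus $\sum_{j\in G}M_{ij}=1-o(1)$, and it suffices to prove

$$\rho_{ij}c_{ij}\ge(1-o(1))\beta M_{ij}\qquad(j\in G).\tag{7}$$

Fix $j\in G$ and drop the indices $ij$. The function $U=\log\frac{w_j}{1-w_j}$ is concave in $Z$. Let $F(s)=\mathbb P(U\ge-s)$ and $K=\log\beta$. We have $1-w_j\ge\frac1{1+\beta}$ on $\{U<K\}$ and $w_j\ge\frac1{1+\beta}$ on $\{U\ge-K\}$. Therefore

$$M-(1+\beta)c\le F(-K)\le F(K)\le(1+\beta)M\le2\beta^2/\Delta.\tag{8}$$

If $F(-K)=0$, then (7) follows at once, since $\beta^2=o(\rho)$. Otherwise (8) shows that $U$ is not constant. It is then unbounded below, so $F<1$ everywhere. By Ehrhard's inequality, $g=\Phi^{-1}\circ F$ is concave on $[-K,\infty)$. By (8), $g\le-(1-o(1))\beta$ on $[-K,K]$.

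Put $t=(\beta+2+\sqrt\beta)\rho$. If $V\le a$ and $\langle Z,\mu_j\rangle\ge-\sqrt\beta\rho$, then $U\ge\log w_j\ge-t$, because $j\in G$. Hence $F(t)\ge1/\beta-e^{-\beta/2}$, and $g(t)\ge-o(\beta)$. For almost every $s\in[-K,K]$, concavity gives

$$g'(s)\ge\frac{g(t)-g(s)}{t-s}\ge\frac{1-o(1)}\rho .$$

Since $\Phi'(x)\ge|x|\Phi(x)$ for $x<0$, it follows that $F'(s)\ge(1-o(1))\beta F(-K)/\rho$. The logistic density has mass $1-o(1)$ on $[-K,K]$, so

$$c=\int\frac{e^s}{(1+e^s)^2}\,dF(s)\ge(1-o(1))\frac\beta\rho\,F(-K).$$

Together with (8) and $\beta^2=o(\rho)$, this proves (7). $\square$

**Lemma 4.** *Fix $\sigma<2$, and assume (2) with $\Delta_0$ large in terms of $\sigma$ and $\varepsilon$. Suppose that*

$$\|\nabla L(\mu)\|\le1,\qquad\nabla^2L(\mu)\succeq-\Delta^{-8}I,\qquad\sum_i\mathbb E_iw_j^2\le\sigma\quad\text{for all }j.$$

*Then every component has a near center.*

*Proof.* **Step 1: consequences of the curvature bounds.** Let $\nu_j=n_j+\Delta^{-5}$, and let $q_j$ be the largest eigenvalue of

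$$\sum_{i:\,(i,j)\text{ far}}c_{ij}(\theta_i-\mu_j)(\theta_i-\mu_j)^\top,$$

with unit eigenvector $u$. For far pairs, $c_{ij}\le q_j/\rho_{ij}^2\le q_j\Delta^{-1.8}$. Moving only center $j$ in (3) gives

$$\sum_i\mathbb E_iw_j(1-w_j)\langle\theta_i-\mu_j+Z,u\rangle^2\le n_j+\Delta^{-8}.$$

Splitting at $|\langle Z,u\rangle|=5\beta$ gives

$$\sum_{i:\,(i,j)\text{ far}}\mathbb E_iw_j(1-w_j)\langle Z,u\rangle^2\le25\beta^2kq_j\Delta^{-1.8}+\Delta^{-8}=o(q_j)+\Delta^{-8}.$$

By Minkowski's inequality, $\sqrt{q_j}\le\sqrt{n_j}+2\Delta^{-4}+o(\sqrt{q_j})$. Thus, for far pairs,

$$c_{ij}\rho_{ij}^2\le q_j\le(1+o(1))\nu_j.\tag{9}$$

Next, $n_j=\sum_i\mathbb E_iw_j^2+\sum_ic_{ij}\le\sigma+\frac14+o(\nu_j)$, where $\frac14$ accounts for the possible near pair. So $\nu_j\le3$. By Lemma 2(c) and (9), every far pair satisfies

$$\min\{M_{ij},1-M_{ij}\}\le C\nu_j/\rho_{ij}=o(1).\tag{10}$$

**Step 2: no far pair has $M_{ij}>1/2$.** Suppose that $(i,j)$ is such a pair. By (10), $\mathbb E_iw_j^2\ge M_{ij}^2=1-o(1)$. Since $\sigma<2$, center $j$ belongs to no second such pair.

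Let $u=(\theta_i-\mu_j)/\rho_{ij}$. The gradient bound gives

$$\sum_lM_{lj}\langle\theta_l-\mu_j,u\rangle+\sum_l\mathbb E_lw_j\langle Z,u\rangle\le1 .$$

The second sum has absolute value at most $\sqrt{\sigma k}$. By Lemma 2(c), Cauchy–Schwarz and (9), the far terms with $l\ne i$ in the first sum have total absolute value at most

$$C\Big(\sum_{l\text{ far}}c_{lj}\rho_{lj}^2\Big)^{1/2}\Big(\sum_{l\text{ far}}c_{lj}\langle\theta_l-\mu_j,u\rangle^2\Big)^{1/2}+o(1)\le C\sqrt k .$$

If center $j$ has no near component, we obtain $\rho_{ij}\le C\sqrt k<\Delta^{0.9}$, which is false. If it has one, we obtain $\rho_{ij}\le2\Delta^{0.9}+C\sqrt k$, whereas the separation gives $\rho_{ij}\ge\Delta-\Delta^{0.9}$. This proves the claim. From now on, Lemma 2(c) and (10) bound $M_{ij}$ itself.

Call a component a *hole* if it has no near center. Assume that there are $h\ge1$ holes.

**Step 3: every hole has $\rho_i<\Delta/(1+\varepsilon/2)$.** Otherwise (10) gives $M_{ij}\le C/\Delta$ for all $j$. Lemma 3 and (9) then give the contradiction

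$$(1-o(1))\beta\le\sum_j\rho_{ij}c_{ij}\le(1+o(1))\frac k{\rho_i}\le(1+o(1))\frac{1+\varepsilon/2}{1+\varepsilon}\,\beta .$$

**Step 4: some hole is shared among centers that are close to each other.** Call a pair *active* if $M_{ij}\ge\Delta^{-10}$. Let $\mathcal J$ be the set of centers that are active with a hole. By Step 3 and Lemma 2(b), each of them is within $\Delta/(1+\varepsilon/2)+12\beta$ of a hole. A center that is active with a component other than a hole is within $\Delta^{0.9}+12\beta$ of that component. These two distances sum to less than $\Delta$. So the centers in $\mathcal J$ are active only with holes, and

$$\sum_{j\in\mathcal J}\nu_j\le h+k^2\Delta^{-10}+k\Delta^{-5}\le2h .$$

Take $j,l\in\mathcal J$ with $s=\|\mu_l-\mu_j\|\ge20\beta$, and put $u=(\mu_l-\mu_j)/s$. Let $i$ be a hole that is active with both. By Lemma 2(b),

$$s^2-2s\langle\theta_i-\mu_j,u\rangle=\rho_{il}^2-\rho_{ij}^2\le s^2/2,$$

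so $\langle\theta_i-\mu_j,u\rangle\ge s/4$. Lemma 2(c) gives $M_{ij}\le C\Delta c_{ij}$, because $\rho_{ij}\le\Delta$ and $e^{-\rho_{ij}}\le M_{ij}/2$. By (10), $M_{il}\le C\nu_l\Delta^{-0.9}$. Summing over these holes and using (9),

$$\sum_iM_{ij}M_{il}\,s^2\le C\Delta^{0.1}\nu_l\sum_ic_{ij}\langle\theta_i-\mu_j,u\rangle^2\le C\Delta^{0.1}\nu_j\nu_l .$$

Now sum over $j,l\in\mathcal J$ and average over the holes. Some hole $i$ satisfies

$$\sum_{j,l\text{ active with }i}M_{ij}M_{il}\|\mu_j-\mu_l\|^2\le C\Delta^{0.1}h+400\beta^2\le\Delta^{1.2}.$$

The active centers carry at least half of this component. Hence one of them, say $j$, satisfies

$$\sum_{l\text{ active with }i}M_{il}\|\mu_l-\mu_j\|\le2\Delta^{0.6}.\tag{11}$$

**Step 5: this hole cannot exist.** Let $\bar\mu(x)=\sum_lw_l(x)\mu_l$. Gaussian integration by parts gives

$$T:=\mathbb E_i\sum_lw_l\|\mu_l-\bar\mu\|^2=\mathbb E_i\langle Z,\bar\mu\rangle=\sum_l\langle\mathbb E_iw_lZ,\ \mu_l-\mu_j\rangle .$$

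For a unit vector $u$ and $t>0$, Jensen's inequality gives $\exp(t\,\mathbb E_i[w_l\langle Z,u\rangle]/M_{il})\le e^{t^2/2}/M_{il}$. Optimizing over $t$,

$$\|\mathbb E_iw_lZ\|\le M_{il}\sqrt{2\log(1/M_{il})}.$$

For active $l$, this is at most $4\beta M_{il}$. The inactive terms of $T$ sum to $o(1)$: use $M_{il}<\Delta^{-10}$ when $\rho_{il}\le5\Delta$, and Lemma 2(a) otherwise. By (11), $T\le9\beta\Delta^{0.6}$.

All $M_{il}$ are $o(1)$, so there is a set $S$ of centers for which $W=\sum_{l\in S}w_l$ has $\mathbb E_iW\in[\frac13,\frac23]$. By (9),

$$\mathbb E_iW(1-W)\le\sum_lc_{il}\le2k\Delta^{-1.8}\le2\beta\Delta^{-0.8}.$$

The gradient of $W$ is the covariance of $\mathbf 1_{l\in S}$ and $\mu_l$ under $w$. By Cauchy–Schwarz,

$$\mathbb E_i\|\nabla W\|\le\sqrt{T\cdot\mathbb E_iW(1-W)}\le C\beta\Delta^{-0.1}.$$

Now (5) gives $2/9\le o(1)$. So there are no holes. $\square$

**Lemma 5.** *On the convex set $\mathcal B=\{\mu:\|\mu_j-\theta_j\|\le\Delta/16\text{ for all }j\}$, we have $\|\nabla^2L-I\|=o(1)$.*

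*Proof.* For $i\ne j$ we have $\rho_{ij}\ge15\Delta/16$, so $c_{ij}\le M_{ij}\le e^{-\rho_{ij}^2/20}$ by Lemma 2(a). Consequently $c_{jj}\le1-M_{jj}\le ke^{-\Delta^2/25}$ and $n_j=1+o(1)$. Since $\operatorname{Var}_w(y)\le2\sum_jw_j(1-w_j)y_j^2$, Cauchy–Schwarz bounds the variance term in (3) by

$$C\sum_{i,j}\sqrt{c_{ij}}\,(1+\rho_{ij}^2)\|v_j\|^2=o(1)\|v\|^2.\qquad\square$$

**Proof of Theorem 2.** By Theorem 1, a stable equilibrium satisfies the hypotheses of Lemma 4 with $\sigma=2/\delta$. Distinct components have distinct near centers, so a relabeling of the equilibrium lies in $\mathcal B$. By Lemma 5, $L$ is strongly convex there, and its only critical point in $\mathcal B$ is $\theta$.

At $\theta$, the Jacobian of (1) has norm $\delta-1+o(1)<1$, which gives local linear convergence. The last assertion follows from Corollary 1. $\blacksquare$

**Proof of Corollary 2.** Given its initial point, a run is never restarted with probability $\prod_t(1-p_t)$, where $p_t=\min\{\frac12,\|\mu[t+1]-\mu[t]\|\}$. This product is positive exactly when the orbit has finite length. Such an orbit converges, and for almost every initial point its limit is a relabeling of $\theta$ by Theorem 2.

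Orbits that start near $\theta$ have finite length, so each run has the same positive probability of never being restarted. The runs are independent, and therefore one of them almost surely continues forever. $\blacksquare$

## C Proof of Theorem 3

A *block* is a collection of components and centers, not necessarily equal in number. Its cost and loads are defined by the same formulas as $L$ and $n_j$, and (3) holds for it.

**Lemma 6.** *Take finitely many blocks, each with its centers at a strict local minimum of its cost and with all loads below $2/\delta$. Fix a sufficiently small closed ball $\mathcal U$ around the combined configuration. If the blocks are translated far enough apart, then the translated ball contains a stable local minimum of $L$ and a nonempty open set that is invariant under (1).*

*Proof.* Use coordinates that move with the blocks. As the blocks separate, $L$ tends to the sum of their costs, uniformly on compact sets. This follows from $\log(1+x)\le\sqrt x$ and the computation in (6). The loads and gradients converge uniformly on compact sets as well, by (3), (6) and Cauchy–Schwarz.

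Choose $\mathcal U$ so that its center is the unique minimizer of the limiting cost in $\mathcal U$, and so that the limiting loads are below $2/\delta$ on $\mathcal U$. Choose a smaller concentric open ball $\mathcal U'$ whose closure the limiting iteration maps into the interior of $\mathcal U$.

For distant blocks, (1) maps $\mathcal U'$ into $\mathcal U$, we have $\nabla^2L\prec(2/\delta)I$ on $\mathcal U$, and the open set

$$\mathcal O=\{\mu\in\mathcal U':\ L(\mu)<\min_{\mathcal U\setminus\mathcal U'}L\}$$

is nonempty. A minimizer of $L$ over $\mathcal U$ lies in $\mathcal O$, so it is a stable local minimum. By the Hessian bound, a step from $\mathcal O$ does not increase $L$. It ends in $\mathcal U$, and hence in $\mathcal O$. $\square$

**Proof of Theorem 3.** Both constructions use a block with one component and two centers. Up to a constant, its cost is a Kullback–Leibler divergence that vanishes only when both centers equal the mean. This is a strict minimum with loads $1/2$.

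(a) Add a block with two components at distance $\Delta$ and one center. Add $k-3$ blocks with one component and one center each. Their costs are strongly convex quadratics, and their loads are 2 and 1, which are below $2/\delta$. Apply Lemma 6. A small ball $\mathcal U$ contains no relabeling of $\theta$.

(b) Here $o(1)$ refers to $k\to\infty$. Let $m=k-2$, and add a block with means $\theta_0=0$ and $\theta_j=\Delta e_j$ for $j\in[m]$. Give it $m$ centers of the form

$$\mu_j=\alpha e_j+\alpha'(e_1+\dots+e_m),\qquad\alpha\in[\Delta/2,2\Delta].$$

Then $w_j(x)$ is proportional to $e^{\alpha x_j}$, whatever $\alpha'$ is. By symmetry, every load equals $1+1/m$, which is below $2/\delta$ for large $k$. For $i\notin\{0,j\}$,

$$M_{ij}\le\mathbb E\min\{1,e^{\alpha(Z_j-Z_i-\Delta)}\}\le2e^{-\Delta^2/16}.$$

By symmetry, the weighted mean $n_j^{-1}\sum_i\mathbb E_iw_jX$ has the form $f(\alpha)e_j+f_1(\alpha)(e_1+\dots+e_m)$. By the last bound, it lies within $O(1)$ of $\frac m{m+1}\Delta e_j$. Thus the continuous function $f$ has a fixed point $\alpha=(1+o(1))\Delta$. With $\alpha'=f_1(\alpha)$, we obtain a critical point of the block with $\|\mu_j\|=(1+o(1))\Delta$.

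In (3), the components $i\ge1$ contribute $o(1)\|v\|^2$ to the variance term, as in Lemma 5. For component 0, put $\kappa=\mathbb E_0w_1w_2$. Integration by parts gives

$$\alpha m(m-1)\kappa=\mathbb E_0\sum_jw_jZ_j\le\mathbb E\max_{j\le m}Z_j\le\sqrt{2\log m}.$$

For $y_j=\langle\mu_j,v_j\rangle$, it follows that

$$\mathbb E_0\operatorname{Var}_w(y)=\kappa\sum_{j<l}(y_j-y_l)^2\le\kappa m\|y\|^2\le(1+o(1))\frac{\Delta\sqrt{2\log k}}k\|v\|^2=(1-\varepsilon+o(1))\|v\|^2 .$$

For $y_j=\langle Z,v_j\rangle$, Cauchy–Schwarz gives $\mathbb E_0\operatorname{Var}_w(y)\le\sum_j\mathbb E_0w_jy_j^2\le\sqrt{3/m}\,\|v\|^2$. By Minkowski's inequality, the Hessian of the block is at least $(\varepsilon-o(1))I$. The critical point is therefore a strict local minimum, and Lemma 6 applies. No center is close to $\theta_0$, so a small ball $\mathcal U$ contains no global minimum. $\blacksquare$

## D Proof of Theorem 4

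**Uniform approximation.** Translate so that $\theta_1=0$, and put $B=2R+\sqrt d+\sqrt{2\log(2N/p)}$. With probability at least $1-p/2$, every sample has norm at most $B$. At a critical point of $\hat L$, each center is a weighted mean of the samples. So all critical points lie in $\mathcal K=\{\mu:\max_j\|\mu_j\|\le B\}$, which also contains $\mathcal B$. A global minimum exists, because projecting the centers onto the convex hull of the samples does not increase $\hat L$.

On $\mathcal K$, the integrand of $L$ and its first three derivatives in $\mu$ are bounded by a polynomial in $d$, $B$ and $\|X\|$. Truncating at $\|X\|\le B$ changes their expectations by at most $(dB)^CN^{-1/2}$. Apply Hoeffding's inequality on a $1/N$-net of $\mathcal K$. With probability at least $1-p$ overall, the values, gradients and Hessians of $L$ and $\hat L$ differ on $\mathcal K$ by at most

$$\eta=(dB)^C\sqrt{\log(N/p)/N}.$$

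For any fixed $C'$, a large enough exponent in the sample size makes $\eta\le(dB)^{-C'}$.

**Location of the stable equilibria.** Let $\mu$ be a stable equilibrium for $\hat L$. Then $\|\nabla L(\mu)\|\le\eta$ and $-\eta I\preceq\nabla^2L(\mu)\preceq(2/\delta+\eta)I$. In the notation of (4), $k\,\mathbb E\bar y^2\le\sqrt kB\eta$, and hence

$$\Gamma:=\sum_jn_jy_j^2\le(dB)^C\sqrt\eta .$$

Let $v$ move only center $j$, in the direction $u$, and put $f=w_j(1-w_j)$. By (3),

$$\sum_i\mathbb E_iw_j^2-\nabla^2L[v,v]=k\,\mathbb E\big[f\,((\xi-y_j)^2-1)\big].$$

We have $\mathbb E[f(\xi^2-1)]=\mathbb E[\xi\,\partial_uf]$ and $|\partial_uf|\le w_j|y_j-\bar y|$. By Cauchy–Schwarz, the right side is therefore at most $\Gamma+3\sqrt{k\Gamma}=o(1)$.

So Lemma 4 applies with $\sigma=1+1/\delta$, and a relabeling of $\mu$ lies in $\mathcal B$. On $\mathcal B$, Lemma 5 gives $\nabla^2\hat L=I+o(1)$. Thus $\hat L$ has at most one critical point there, and that point is stable.

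**Location of the global minima.** Write $L(\mu)=kd/2-\sum_i\mathbb EV_i$, where $V_i=\log\sum_je^{\langle Z,\mu_j-\theta_i\rangle-\rho_{ij}^2/2}$. By Jensen's inequality and subadditivity of the square root,

$$\mathbb EV_i\le2\log\sum_j\mathbb E\,e^{\langle Z,\mu_j-\theta_i\rangle/2-\rho_{ij}^2/4}\le2\log k-\rho_i^2/4 .$$

At $\mu=\theta$, every $V_i$ is nonnegative. Hence $L(\mu)-L(\theta)\ge\frac14\max_i\rho_i^2-2k\log k$.

A global minimum of $\hat L$ has $L(\mu)\le L(\theta)+2\eta$. Since $k\log k=o(\Delta^2)$, one of its relabelings lies in $\mathcal B$, where it is the unique critical point. So the global minimum is unique up to relabeling, and its relabelings are exactly the stable equilibria.

Finally, $\det(I-\delta\nabla^2\hat L)$ is analytic on $\mathbb R^{kd}$ and nonzero on $\mathcal B$, because $\delta>1$. Lemma 1 gives the assertion about random initialization. $\blacksquare$
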